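# Spacings of Eigenvalues of Tensor Products and Functorial Lifts of Random Unitary Block Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zeros of a primitive $L$-function are expected to be spaced like the eigenvalues of a large Haar unitary matrix, also when the $L$-function arises from Rankin–Selberg convolution or another functorial operation. The obvious matrix analogue fails, since the Kronecker product of two independent large Haar unitaries has Poisson statistics. We apply the operation to the blocks of a block matrix instead.

Fix $q\ge2$, a $q\times q$ unitary matrix $S$ with entries of equal modulus, and an irreducible polynomial representation $\pi$ of $U(n)^m$ given by fixed partitions of total size $k\ge1$. For independent Haar elements $g_1,\dots,g_q$, the block matrix $(S_{ab}\pi(g_a))$ is unitary, and its characteristic polynomial has an Euler product. We prove that its rescaled eigenvalues converge to the sine process as $n\to\infty$. This covers tensor products of any fixed number of independent factors and all fixed symmetric and exterior powers, although a matrix of size $N$ then has only $O(N^{2/k})$ degrees of freedom. We also prove that the limit is independent of the limits attached to representations of lower degree.

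**Contents.** 1. Introduction. 2. Loops and Chord Diagrams. 3. Bounds on Diagrams with Many Chords. 4. Bounds at the Initial Scale. 5. Bounds at Small Scales. 6. Convergence to the Sine Process. 7. Future Work. 8. Appendix.

## 1. Introduction

### 1.1. History

Random matrix theory predicts one law for the spacings of high zeros of all primitive $L$-functions, the sine process. Rudnick and Sarnak [RS] confirmed this for a restricted class of test functions. Number theory also has operations that build new $L$-functions from old ones, such as Rankin–Selberg convolution and symmetric powers. Dueñez and Miller [DM] showed how convolution acts on the symmetry types of suitable families. One would like operations on matrices that behave similarly.

Miller and Morrison [Mo] considered the Kronecker product for this purpose. Blackwell, Borade, Devlin, Luntzlara, Ma, Miller, Wang and Xu [BB] tried the block matrix $\left(\begin{smallmatrix}A&B\\B&A\end{smallmatrix}\right)$, and returned to the Kronecker product in an appendix. They also asked what happens to spacings when a construction leaves few degrees of freedom. Neither operation preserves level repulsion in general. The block matrix splits as $(A+B)\oplus(A-B)$, and the Kronecker product of two independent Haar elements of $U(n)$ has Poisson local statistics as $n\to\infty$ [TSKZZ].

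Convolution, however, multiplies local parameters and not zeros. We therefore start from a matrix whose characteristic polynomial has an Euler product, and take tensor products in the local factors. Unitary quantum graphs [KS, Ta] supply such matrices. The resulting ensemble is a sum of a fixed number of Kronecker products, formed from Haar unitaries in a representation of large dimension.

Random matrix statistics for sums of group elements in a representation are expected, and were observed numerically for $SU(2)$ by Gamburd, Jakobson and Sarnak [GJS]. For the representations of $U(n)$ considered here, Bordenave and Collins [BC] and Magee and de la Salle [MdS] proved strong convergence, which describes the spectrum on the global scale.

Local statistics are known for several related models. These include sums of two randomly rotated matrices [CL] and noncomposite polynomials in Wigner matrices [GHW], which have order $N^2$ parameters in dimension $N$. They also include random regular graphs of fixed degree [OA, HHW], which have order $N$ edges. We know of no earlier result on local statistics for our ensembles in degree $k\ge2$.

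### 1.2. Notation

Fix $q\ge2$ and a unitary $S\in M_q(\mathbb C)$ with $|S_{ab}|^2=1/q$, for example the Fourier matrix. Let $E_1,\dots,E_q$ be the diagonal matrix units. Fix partitions of sizes $k_1,\dots,k_m$, with $k=\sum k_i\ge1$. For large $n$, let $\pi$ be the corresponding irreducible polynomial representation of $U(n)^m$. We call $k$ its *degree*.

**Definition 1.1.** For independent Haar elements $g_1,\dots,g_q$ of $U(n)^m$, set
$$W=W_\pi=\big(S_{ab}\,\pi(g_a)\big)_{a,b\le q}=\sum_{a=1}^qE_aS\otimes\pi(g_a).$$
This is a unitary matrix of size $N=q\dim\pi\asymp n^k$. Write its eigenvalues as $e^{i\theta_j}$, with $\theta_j$ the principal argument. Let $\Xi_\pi$ be the point process of the $\theta_j$, rescaled to have mean spacing one.

Call a primitive cyclic word $\mathfrak p=a_1\cdots a_d$ in $q$ letters a *prime*. When $q$ is a prime power, there are as many of length $d$ as there are monic irreducible polynomials of degree $d$ over $\mathbb F_q$. Put $|\mathfrak p|=q^d$ and $g_{\mathfrak p}=g_{a_1}\cdots g_{a_d}$. The number $\chi(\mathfrak p)=q^{d/2}S_{a_1a_2}\cdots S_{a_da_1}$ has modulus one. Expanding the logarithm of the determinant gives
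$$\det\big(I-q^{1/2-s}W_\pi\big)=\prod_{\mathfrak p}\det\big(I-\chi(\mathfrak p)\,\pi(g_{\mathfrak p})\,|\mathfrak p|^{-s}\big),\qquad \operatorname{Re}s>1.$$
All zeros of the left side lie on $\operatorname{Re}s=1/2$. The local factors have exponent $+1$, as for Selberg's zeta function.

The classes $g_{\mathfrak p}$ play the role of Satake parameters. The tensor product of the standard representations of the $m$ factors corresponds to $m$-fold Rankin–Selberg convolution. The choices $\mathrm{Sym}^k$ and $\Lambda^k$ correspond to symmetric and exterior powers.

We write $\operatorname{tr}$ for the normalized trace. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a random scalar or matrix $A$, the notation $A\prec B$ means that $(\mathbb E\|A\|^p)^{1/p}\le C_{p,\epsilon}N^\epsilon B$ for all $p$ and $\epsilon>0$, uniformly in time and in the spectral parameters. An event has *overwhelming probability* if its complement has probability $O(N^{-D})$ for every $D$.

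We use four standard facts.

* **(F1)** All $L^p$ norms, $1\le p<\infty$, of a polynomial in Gaussian variables with values in a normed space are equivalent, with constants depending only on $p$ and the degree [LT, §3.2].
* **(F2)** A centered Gaussian matrix $B$ of size $N$ satisfies $\mathbb E\|B\|^2\le C\log N\,(\|\mathbb EBB^*\|+\|\mathbb EB^*B\|)$ [Tr].
* **(F3)** A function on a product of copies of $U(n)$ that is $1$-Lipschitz in the Hilbert–Schmidt metric deviates from its mean by $x$ with probability at most $2e^{-cnx^2}$ [MM].
* **(F4)** If $\gamma$ is a fixed nontrivial element of a free group and is not a proper power, then the trace of $\gamma$ evaluated at independent Haar unitaries converges in moments to a standard complex Gaussian [Ra, MSS].

### 1.3. Main Results

Throughout, $q\ge2$, $S$ and the partitions are fixed as above, and $n\to\infty$.

**Theorem 1.2.** *The process $\Xi_\pi$ converges in law to the determinantal sine process of intensity one. All its correlation measures converge vaguely.*

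The law of the spectrum is invariant under rotations, so the same holds around every point of the circle. By [TSKZZ], the hypothesis $q\ge2$ cannot be dropped.

**Theorem 1.3.** *Let $\pi_1,\dots,\pi_h$ be further representations of $U(n)^m$ of the same kind, each of degree less than $k$. Form all the matrices from the same $g_1,\dots,g_q$. Then in every joint subsequential limit, $\Xi_\pi$ is independent of $(\Xi_{\pi_1},\dots,\Xi_{\pi_h})$.*

Thus two independent families and their convolution give three independent sine processes. Likewise, the first $k$ symmetric powers of one family give $k$ independent sine processes. The proof also yields a local law, whose exponent we have not optimized.

**Theorem 1.4.** *For fixed $\epsilon>0$ and $1-|z|\ge N^{-1+\epsilon}$,*
$$\operatorname{tr}(I-zW)^{-1}-1\prec\big(N(1-|z|)\big)^{-3/5}.$$

We sketch the proof. We move the $g_a$ by a Brownian motion that preserves their law. The induced noise on $W$ has only $O(n^2)$ directions, and we record the difference between its covariance and that of the GUE as a *chord*. Itô's formula then acts on products of traces joined by chords (Section 2).

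By Ramsey's theorem, a diagram with many chords contains a long regular pattern, which makes it very small (Section 3). This closes the hierarchy of equations, and carries estimates from a nearly global scale (Section 4) to the scale $N^{-1+\epsilon}$ (Section 5). There the noise acts like GUE noise. This gives the loop equations, which determine the sine process by a theorem of Bourgade and Huang [BH] (Section 6).

Several tools are borrowed. Resolvent flows along characteristics appear in [SW], and on the unitary group in [BF]. Hierarchies for traces of several resolvents appear in [CEH, YY]. Section 4 uses the polynomial method of [CGTV], which was applied to representations of $U(n)$ in [MdS].

## 2. Loops and Chord Diagrams

### 2.1. The Flow

Let $y_1,\dots,y_q$ be independent $m$-tuples of independent traceless GUE matrices, normalized by $\mathbb E\,y\otimes y=n^{-1}\mathrm{Swap}-n^{-2}I$. Put
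$$X=c_n\sum_aE_a\otimes d\pi(y_a).$$
By Schur's lemma we may choose $c_n$ so that $\mathbb EX^2=I$, and then $c_n^2\to1/k$. Let $Z$ be an $N\times N$ GUE matrix with $\mathbb EZBZ=(\operatorname{tr}B)I$. Define
$$\Phi(B)=\mathbb EXBX,\qquad\Theta(B)=\Phi(B)-(\operatorname{tr}B)I.$$
The map $\Phi$ is positive, unital and trace preserving.

Write $X=\sum\xi_jX_j$ with independent standard Gaussians $\xi_j$. Since $\|d\pi(y)\|\le k\|y\|_2$, we have for complex vectors $v$
$$\Big\|\sum v_jX_j\Big\|\le Cn^{-1/2}|v|,\qquad\text{and hence}\qquad\mathbb E|\operatorname{Tr}XB|^2\le Cn^{-1}\|B\|_1^2.\tag{2.1}$$
The same bounds hold for $Z$.

Let $X_t$ be Brownian motion with the covariance of $X$, and solve
$$dW=i\,dX_t\,W-\tfrac12W\,dt,\qquad W_0=W_\pi.$$
This multiplies each $g_a$ on the left by an independent group element. So $W_t$ has the law of $W_\pi$ for every $t$. Set
$$\eta_0=n^{-1/(10^4k)},\qquad\delta=\frac1{10^6k^2},\qquad\eta=\eta_0-t,\qquad K=N\eta.$$
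Then $\eta_0\le N^{-12\delta}$ for large $n$. We only consider times with $K\ge1$.

Spectral parameters have the form $z=\zeta e^{-\eta/2}$, where $|\zeta|\le1$ does not depend on $t$. For $R(z)=zW(I-zW)^{-1}$, Itô's formula gives
$$dR=i(I+R)\,dX_t\,R-(I+R)\Phi(R)R\,dt.\tag{2.2}$$

**Definition 2.1.** A *block* is the identity, a *positive* block $\eta^{d-1}R(z_1)\cdots R(z_d)$, or a *negative* block, which is the adjoint of a positive one. Its degree is $d$. The identity has degree zero.

The identity
$$R(z)R(z')^*=\frac{z\bar z'}{1-z\bar z'}\big(I+R(z)+R(z')^*\big)$$
shows that blocks can be *fused*. That is, $\eta ff'$ is a linear combination of blocks of degree at most $\deg f+\deg f'$, with bounded deterministic coefficients. If $f$ and $f'$ do not have opposite signs, it is a multiple of one block.

Let $J_z=|I-zW|^{-1/2}$, and let $P(z)=I+R(z)+R(z)^*\ge0$ be the Poisson kernel. Every block is $J_zUJ_z$, where $U$ is a bounded function of $W$ and $z$ is one of its parameters, or $0$. Moreover
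$$P(z)\le CJ_z^2\le C'\sum_jP(z_j).\tag{2.3}$$
Here the $O(\log\eta^{-1})$ points $z_j$ lie on the segment $[0,z]$, at doubling distances from the circle. So in the norm estimates below we may exchange the factors $J$ and $P^{1/2}$ at the cost of powers of $\log N$.

### 2.2. Diagrams

A *probe* is a copy of $X$ or $Z$. Distinct probes are independent of each other and of the flow. We write $\|\cdot\|_*$ for the $L^2$ norm over the probes, with $W$ fixed; for matrices we first take the operator norm. For an expression that is quadratic in $Y$, put $\mathbb E^\circ=\mathbb E_{Y=X}-\mathbb E_{Y=Z}$.

**Definition 2.2.** A *raw loop* is
$$[L]=\eta^{l/2}\operatorname{Tr}(f_1Y_1\cdots f_lY_l)\quad(l\ge1),\qquad\text{or}\qquad[L]=\eta\operatorname{Tr}f\quad(l=0,\ f\ne I),$$
where the $f$'s are blocks and each probe occurs at most twice. It is *pure* if $l\le1$, or if it has nonidentity blocks and they all have the same sign. A probe is *simple* in $L$ if it occurs there once. If $L$ has $\sigma$ simple probes, its *deficit* and normalized value are
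$$\omega(L)=\max\Big\{\tfrac35\mathbf 1_{L\text{ pure}},\ \min\big(\delta\sigma,\tfrac45\big)\Big\},\qquad L=K^{\omega(L)-1}[L].$$
If $d$ is the total degree of the blocks, the *weight* $|L|$ is $d+3l-2$ for $l\ge1$, and $d$ for $l=0$.

Every weight is at least one, and every deficit is a multiple of $\delta$.

**Definition 2.3.** A *diagram* $\Gamma$ is a product of normalized loops in which each probe is of one of two kinds. A *chord* occurs twice in the product and is integrated by $\mathbb E^\circ$. A *free* probe is a copy of $X$ and occurs once. The diagram is *closed* if it has no free probes. Its weight $|\Gamma|$ and deficit $\Omega(\Gamma)$ are the sums over its loops. A *neutral loop* is a closed diagram with one loop and deficit zero.

A neutral loop has at least one chord. Each loop of deficit zero in a diagram factors out as a neutral loop.

We also need three kinds of matrices.

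* A *sandwich* is $\tilde Y=\sqrt\eta\,J_zYJ_{z'}$.
* A *rung* is $\mathbb E^\circ[\tilde Y\otimes\tilde Y']$ or $\mathbb E^\circ[\tilde Y\otimes(\tilde Y')^t]$, for two sandwiches of the same probe.
* An *arch* is $\eta J_z\Theta(w)J_{z'}$, where $w=\eta^{l/2}f_0Y_1f_1\cdots Y_lf_l$ has $l\ge0$ distinct probes. Its weight is $3l+\sum\deg f_j$.

### 2.3. Contractions and Moves

A probe $Z$ that occurs twice can be integrated exactly:
$$\begin{aligned}\eta\,\mathbb E\operatorname{Tr}(ZAZB)&=K^{-1}\operatorname{Tr}(\eta A)\operatorname{Tr}(\eta B),\\ \eta\,\mathbb E\operatorname{Tr}(ZA)\operatorname{Tr}(ZB)&=K^{-1}\operatorname{Tr}(\eta A\,\eta B).\end{aligned}$$
The first contraction is a *split*, and the second a *merge*. Each factor $\eta$ on the right fuses two blocks or normalizes a loop with $l=0$. We count $\eta\operatorname{Tr}I=K$ as a loop of deficit zero and normalized value one, and delete it.

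**Lemma 2.4.** *A contraction turns a product $\Gamma$ of normalized loops into a bounded linear combination of terms $K^{-\nu}\Gamma'$, where $|\Gamma'|\le|\Gamma|$ and*
$$\nu=\Omega(\Gamma')-\Omega(\Gamma)+2\cdot\mathbf 1_{\rm merge}\ge0.\tag{2.4}$$
*For a merge, $\nu\ge2/5$.*

*Proof.* The formula for $\nu$ follows by counting powers of $K$. In a split, simple probes remain simple, and a pure loop leaves at least one pure piece. So the total deficit does not decrease. In a merge it decreases by at most $8/5$. Removing two probes lowers the weight by six, and the change in the loops restores at most four. ∎

We call $\nu$ the *gain*. To take a Gaussian expectation of a product of loops, we apply Wick's formula, write each pair of $X$'s as a chord plus a pair of $Z$'s, and contract all pairs of $Z$'s. We call this *Wick reduction*. It produces closed diagrams, removes no chord and does not increase the weight.

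**Lemma 2.5.** *Regard a diagram $\Gamma$ as a vector in the Hilbert space with norm $\|\cdot\|_*$. Then*
$$d\Gamma=-\frac e\eta\,\Gamma\,dt+\frac1\eta\sum c\,K^{-\nu}\Gamma'\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le\frac C\eta\sum K^{-2\nu}\|\Gamma''\|_*^2\,dt.\tag{2.5}$$
*Here $e\ge0$ is constant, $\mathcal M$ is a martingale, the sums are finite, and the $c$ are bounded and deterministic. The new diagrams arise by moves. Each $\Gamma'$ comes from adding a chord, splitting a loop or merging two loops, and each $\Gamma''$ from adding a free probe. The moves have the following properties.*

1. *The gain is given by (2.4) and is nonnegative. The expression (2.4) stays nonnegative if free probes are not counted as simple.*
2. *No move removes a chord or increases the weight by more than $8$.*
3. *A split of gain zero does not increase the weight, and it increases the number of loops with $l\ge1$.*

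*Proof.* The exponent of $\eta$ in a normalized loop is at least $l/2-1+\omega$ if $l\ge1$, and at least $\omega$ if $l=0$. It is nonnegative, because loops with $l=1$ are pure. Differentiating these powers gives the first term.

By (2.2), the martingale replaces one factor $R$ by $i(I+R)\,dX_t\,R$, or does the adjoint. This adds a free probe. The remaining drift makes two such insertions, or replaces one $R$ by $-(I+R)XRXR$, and averages over $X$. This average is a chord plus a contraction.

An insertion preserves purity and keeps simple probes simple, so (1) follows as in Lemma 2.4. A move adds at most two resolvents and two occurrences of probes, which gives (2).

Suppose a split produces a loop with $l=0$. Then both insertions were in one block, the new loop is pure, and the other piece keeps the old deficit. The gain is therefore $3/5$. In any other split, the extra loop lowers the weight by two, which pays for the two new resolvents. This proves (3). ∎

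## 3. Bounds on Diagrams with Many Chords

The next lemma concerns a fixed time and a fixed matrix $W$. It is essential that $M$ does not depend on $\kappa$.

**Lemma 3.1.** *Given $c_0,\Omega_0>0$, there is $M=M(c_0,\Omega_0)$ with the following property. Let $\kappa>0$ be fixed and $N$ large. Suppose that*

* *(a) $\|\tilde Y\|_*\le N^\kappa$ for all sandwiches, and $\|L\|_*\le N^{\kappa|L|}$ for all loops of weight at most $20/\kappa$;*
* *(b) all rungs, and all arches and neutral loops of weight at most $c_0/\kappa$, have norm $\|\cdot\|_*$ at most $N^{-c_0}$.*

*Then every diagram with weight at most $20/\kappa$, deficit at most $\Omega_0$ and at least $M$ chords satisfies $\|\Gamma\|_*\le N^{-10}$.*

*Proof.* Put $p=\lceil33/c_0\rceil$ and $p'=p+\lceil20/c_0\rceil$. We will select some chords or neutral loops. Write every other chord as a difference of two Gaussian expectations, and condition on its probe.

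Loops that are not involved in the selection are bounded by (a). In the remaining loops, write each block as $JUJ$ and attach the factors $J$ to the adjacent probes. Each unselected probe then costs $N^\kappa$. By Hölder's inequality and (F1), the total cost is $O(N^{20})$. It therefore suffices to extract a factor $N^{2-c_0p}$.

If there are $p'$ neutral loops, then $p$ of them have weight at most $c_0/\kappa$, and we are done. Otherwise there are at most $p'+\Omega_0/\delta$ loops. By taking $M$ large, we may then assume that arbitrarily many chords join the same two loops, or have both ends on the same loop.

In the first case, the Erdős–Szekeres theorem gives $p$ chords that occur on the two loops in the same order or in opposite orders. If the orders are opposite, transpose the second loop. The product of the two traces is then the trace on $\mathbb C^N\otimes\mathbb C^N$ of a product containing $p$ rungs. This gives the required factor.

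In the second case, cut the loop open. Ramsey's theorem gives $p'$ chords that are pairwise crossing, pairwise nested, or span pairwise disjoint intervals.

If they are crossing or nested, all left ends precede all right ends. The trace is $\sum_{x,y}B_{xy}B'_{yx}$, where $B$ contains the left ends and $B'$ the right ends. This is a sum of $N^2$ entries of $B\otimes B'$, or of $B\otimes(B')^t$. We again obtain $p$ rungs.

If they are disjoint, replace each by an innermost chord within its interval. The probes under such a chord are distinct, so the chord is an arch. At least $p$ of these arches have weight at most $c_0/\kappa$, and the trace costs a factor $N$. ∎

## 4. Bounds at the Initial Scale

**Theorem 4.1.** *At $t=0$, every sandwich and every normalized loop of fixed weight is $\prec1$. Every rung is $\prec N^{-\delta}$. So is every arch, neutral loop, or normalized loop of positive deficit, of any fixed weight.*

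The exponent must not depend on the weight. We achieve this by interpolating in $n$ from estimates for fixed words.

### 4.1. Fixed Words

Realize $\pi$ inside the tensor representation $\rho$ on $(\mathbb C^n)^{\otimes k}$. It is the range of an orthogonal projection that is a fixed combination of permutations of the tensor legs. The definitions of $W$, $X$ and $\Phi$ extend to $\mathbb C^q\otimes(\mathbb C^n)^{\otimes k}$, and norm bounds there restrict to $\mathbb C^N$. On the larger space,
$$\Phi=c_n^2\sum_{i,j}\big(\Pi_{ij}-n^{-2}\Delta\big),\qquad\Delta(B)=\sum_aE_aBE_a,\qquad\Pi_{ij}(B)=\frac1n\sum_{x,y}\mathsf e^{(i)}_{xy}\Delta(B)\mathsf e^{(j)}_{yx}.\tag{4.1}$$
The sum is over pairs of legs belonging to the same factor $U(n)$, and $\mathsf e^{(i)}_{xy}$ is a matrix unit on leg $i$. Each $\Pi_{ij}$ is an orthogonal projection for the Hilbert–Schmidt inner product.

A *monomial* is a product of copies of $X$, matrices $E_aS\otimes\rho(g_a)$, and their adjoints. Deleting the probes gives its *word* in the free group on $q$ generators. For a polynomial $w$, let $w_\gamma$ be the sum of its terms with word $\gamma$.

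**Lemma 4.2.** *Let $u$ be a fixed monomial with nontrivial word. In every $L^p$ we have $\|\Phi(u)\|=O(1/n)$, and the trace of $u$ on $\mathbb C^N$ is $O(1)$. If $u$ contains no adjoints, the trace bound persists when copies of $Z$ are inserted.*

*Proof.* The monomial is a finite sum of tensors $A\otimes u_1\otimes\cdots\otimes u_k$. Each $u_i$ is a product of Haar unitaries and traceless GUE matrices, with the same nontrivial word.

The expected normalized trace of any such product tends to zero by asymptotic freeness. It is rational in $n$ [CS], so it is $O(1/n)$. By (F3) and Gaussian concentration, the unnormalized trace is $O(1)$ in $L^p$.

In (4.1), the term $\Pi_{ii}$ produces the factor $\operatorname{tr}u_i$. For $i\ne j$ we have
$$\frac1n\sum_{x,y}\mathsf e_{xy}u_i\otimes u_j\mathsf e_{yx}=\frac1n(I\otimes u_j)\,\mathrm{Swap}\,(u_i\otimes I).$$
This proves the first bound. The trace on $\mathbb C^N$ is a fixed combination of products of traces of concatenations of the $u_i$. Their words are nontrivial, which gives the second bound.

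Finally, insert copies of $Z$ and condition on everything else. The trace fluctuates by $O(1)$. By the genus expansion, its mean is a finite sum of terms $N^{1-2g}\prod\operatorname{tr}(\cdot)$ with $g\ge0$. In each term some factor has a nontrivial word and is $O(1/N)$. ∎

### 4.2. Long Words

For the rest of this section, replace each $R(z)$ by its Taylor polynomial of degree $\lceil\eta^{-2}\rceil$. This at most doubles $|R(z)|$. At $\eta=\eta_0$ the error is smaller than any power of $n$.

We temporarily let $\eta$ and $n$ vary independently, with $\eta$ small. A *formula* $Q$ is a polynomial expression of degree $O(\eta^{-2})$, built from monomials, probes, traces and the maps in (4.1). After powers of $c_n$ are factored out, its coefficients may depend on $\eta$ and the $z$'s, but not on $n$. Its value is a scalar or a matrix of size $O(n^{2k})$.

**Lemma 4.3.** *Let $A\ge9$, and let $a,b\ge0$ be integers. Suppose that for every $p$ we have $\|Q\|_{L^p}\le C_pn^a$ whenever $n\ge\eta^{-A}$. Suppose also that $\|Q\|_{L^p}=O(n^{-b})$ as $n\to\infty$ with the formula fixed. Then*
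$$Q\prec\eta^{-2A(a+b)}n^{-b}\qquad(n\ge\eta^{-A}).$$

*Proof.* By Wick's formula and the Weingarten calculus [CS], $\mathbb E\operatorname{Tr}(QQ^*)^p$ is a rational function of $n$ in this range. Its poles are at integers, and their moduli and orders are $O_p(\eta^{-2})$. Apply Lemma 8.1 with exponents $2pa+2k$ and $2pb-2k$. Then take $2p$-th roots and let $p$ be large. ∎

For a nonidentity block $f$, the bound $\|f\|\le C/\eta$ and Lemma 4.2 give
$$\Phi(f)\prec\eta^{-36}n^{-1}.\tag{4.2}$$
Hence $\|\Phi(P(z))\|$ has bounded moments when $n\ge\eta^{-72}$. In that range, (F2) and (2.3) give
$$\tilde Y\prec1,\qquad\|\tilde Y\|_2\prec\sqrt K.\tag{4.3}$$

All further uses of Lemma 4.3 have $A=72$, $a=k+1$ and $b\le1$. The loss at $\eta=\eta_0$ is then at most $n^{1/20}$. For example, (4.3) bounds any raw loop by $C_pn^{k+1}$. So Lemma 4.2 gives
$$[L]\prec n^{1/20}\qquad\text{for pure }L.\tag{4.4}$$
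The loop $\sqrt\eta\operatorname{Tr}Y$, which has no resolvent, satisfies this trivially.

### 4.3. Rungs

**Lemma 4.4.** *At $t=0$, every rung is $\prec\eta$.*

*Proof.* Both $\mathbb EX\otimes X$ and $\mathbb EZ\otimes Z$ have norm $O(1/n)$. This settles the rungs without a transpose. For the others, note that $\mathbb E^\circ Y\otimes Y^t$ is the matrix of $\Theta$.

Let $\Psi(B)=q^{-1}\sum_a\rho(g_a)B\rho(g_a)^*$. Let $\Pi$ be the orthogonal projection onto the commutant of $\rho$, which has dimension $\prod k_i!$. For $j_0=\lceil\log^2n\rceil$,
$$\|\Psi^{j_0}(1-\Pi)\|_2^2=q^{-2j_0}\sum_{\gamma,\gamma'}\Big(|\operatorname{Tr}\rho(g_\gamma g_{\gamma'}^{-1})|^2-\prod k_i!\Big),$$
where $\gamma,\gamma'$ run over positive words of length $j_0$.

If $\gamma\ne\gamma'$, the cyclic reduction of $\gamma\gamma'^{-1}$ has one positive run and one negative run, so it is not a proper power. By (F4) and Lemma 8.1, the corresponding summand has mean $O(j_0^C/n)$. The terms with $\gamma=\gamma'$ contribute at most $n^{2k}q^{-j_0}$. So the mean of $\|\Psi^{j_0}(1-\Pi)\|$ tends to zero. This norm is $Cj_0$-Lipschitz, so by (F3) it is at most $1/2$ with overwhelming probability. On that event,
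$$\sum_{j\ge0}\|\Psi^j(1-\Pi)\|\le2j_0.\tag{4.5}$$

Let $\Pi_0$ project onto the matrices $I_q\otimes B$ with $B$ in the commutant. It commutes with each $\Pi_{ij}$, and Schur's lemma gives $\Theta=\Phi(1-\Pi_0)$ on $M_N(\mathbb C)$. Let $\mathcal P(B)=P(z)BP(z')$. By (4.1) and (2.3), it suffices to prove
$$(1-\Pi_0)\,\Pi_{ij}\,\mathcal P\,\Pi_{ij}\,(1-\Pi_0)\prec1.$$

Expand $\mathcal P$ in terms with word $\gamma$ on the left and $\gamma'^{-1}$ on the right. Compression by $\Pi_{ij}$ produces the normalized trace of $g_\gamma g_{\gamma'}^{-1}$ in one factor $U(n)$. By Lemma 4.3, the terms with $\gamma\ne\gamma'$ therefore total $\prec n^{-1/2}$.

Since $|S_{ab}|^2=1/q$, the terms with $\gamma=\gamma'$ positive of length $d\ge1$ act on block diagonal matrices by
$$(B_b)_b\longmapsto\Big(\rho(g_a)\,\Psi^{d-1}\Big(\frac1q\sum_bB_b\Big)\rho(g_a)^*\Big)_a,$$
times a scalar of modulus at most one. On the range of $1-\Pi_0$, this map has norm at most $\|\Psi^{d-1}(1-\Pi)\|$. Negative words give the adjoint maps, and the empty word gives the identity. Now apply (4.5). ∎

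### 4.4. Arches

**Lemma 4.5.** *At $t=0$, every arch of fixed weight is $\prec\eta^{1/2}$.*

*Proof.* We have $\eta\|J_z\|\|J_{z'}\|\le C$ and $\|\Theta(w)\|\le2\|\Phi(w)\|$. The case $l=0$ follows from (4.2) and $\Theta(I)=0$.

Suppose that $w=AZB$. By (4.3), $A,B\prec\eta^{-1}$. Conditionally on the other probes,
$$\mathbb E_Z\Phi(w)\Phi(w)^*=\sum_{i,j}\operatorname{tr}(BX_iX_jB^*)\,X_iAA^*X_j.$$
By (2.1), the matrix of coefficients has norm at most $C\|B\|^2/n$. So the sum has norm at most $C\|A\|^2\|B\|^2/n$. The other variance is bounded in the same way, and (F2) applies.

It remains to treat $l\ge1$ when all probes are copies of $X$. We first obtain a crude bound for $n\ge\eta^{-72}$. Every block satisfies $\eta f^*f\le CP(z)$ for some $z$. Averaging the probes one at a time gives
$$\|\mathbb E_{\rm probes}\,w^*w\|\le C\eta^{-2}\prod_{j<l}\|\Phi(P(z_j))\|.\tag{4.6}$$

Let $\lambda$ be the regular representation of the free group. Inequality (4.6) also holds when $\rho(g_a)$ is replaced by $\lambda(a)\otimes\rho(g_a)$. This replaces $w$ by $\sum_\gamma\lambda(\gamma)\otimes w_\gamma$. Haagerup's inequality [Ha], applied to the function $\gamma\mapsto\|B_\gamma\|$, gives
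$$\Big\|\sum_{|\gamma|=d}\lambda(\gamma)\otimes B_\gamma\Big\|\le(d+1)\Big(\sum_{|\gamma|=d}\|B_\gamma\|^2\Big)^{1/2}.$$

For a positive word of length $d$, the normalized trace of $g_\gamma$ in each factor has mean zero. By (F3) it is $O(d/n)$ in $L^p$. The proof of Lemma 4.2 then shows that $\|\Phi((W^d)_\gamma)\|=O(q^{-d/2}d/n)$ in $L^p$. Hence, in the enlarged representation, $\|\Phi(R)\|=O(\eta^{-3}/n)$ in $L^p$. By (4.6) and (F1),
$$\|w\|_2^2+\sum_\gamma\|w_\gamma\|_2^2=O(n^{k+1})\qquad\text{in every }L^p.\tag{4.7}$$
Lemmas 4.2 and 4.3 now give $\Phi(w-w_1)\prec n^{-1/2}$ at $\eta=\eta_0$, where $1$ is the trivial word.

We finish by showing that $w_\beta\prec\eta^{1/2}$ uniformly in $\beta$, by induction on $l$. Write $w=\sqrt\eta\,fY_1w'$. The Taylor coefficients of a block are bounded, so $\|f_\gamma\|\le Cq^{-|\gamma|/2}$, and at most $q^d$ words of length $d$ occur. In particular $w'_\beta\prec1$ if $l=1$. For $l>1$ the same bound holds by induction.

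With $B_\gamma=w'_{\gamma^{-1}\beta}$ we have $w_\beta=\sqrt\eta\sum_\gamma f_\gamma Y_1B_\gamma$. Its two variances over $Y_1$ are
$$\eta\sum_{\gamma,\gamma'}f_\gamma\,\Phi(B_\gamma B_{\gamma'}^*)\,f_{\gamma'}^*,\qquad\eta\sum_{\gamma,\gamma'}B_\gamma^*\,\Phi(f_\gamma^*f_{\gamma'})\,B_{\gamma'}.$$
In each sum, the terms with $\gamma=\gamma'$ have total norm at most $C\eta\sum\|f_\gamma\|^2\|B_\gamma\|^2$. Words of length at most $\log^2n$ contribute $\prec\eta$. Longer words contribute less than any power of $n$, by (4.7).

By (4.7), both the full variances and their diagonal parts are $O(n^{k+1})$ for all $n\ge\eta^{-72}$. So the same holds for the off-diagonal parts. In those parts $\Phi$ acts only on monomials with nontrivial word. By Lemmas 4.2 and 4.3, they are $\prec n^{-1/2}$. Now (F2) completes the induction. ∎

### 4.5. Proof of Theorem 4.1

Sandwiches, rungs and arches have been treated. By (4.4), pure loops are $\prec K^{-1/5}n^{1/20}\le N^{-\delta}$. By (4.3), every raw loop with $l\ge2$ is $\prec K$.

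Suppose that $L$ has $\sigma\ge1$ simple probes. By (2.1) and (4.3), $[L]\prec Kn^{-1/4}$. For a second bound, average $|[L]|^2$ over the simple probes. This gives the trace of a product containing $\sigma$ factors $\mathbb E\,\tilde Y\otimes\overline{\tilde Y}$. For $Y=Z$ such a factor has rank one, and for $Y=X$ it differs from that by a rung. So Lemma 4.4 gives $[L]\prec1+N\eta^{\sigma/2}$.

Using the first bound for $\sigma\le2$ and the second for $\sigma\ge3$, we get
$$[L]\prec1+K\eta^{\sigma/6}\le1+KN^{-2\delta\sigma}.$$
This proves the claim for all loops of positive deficit.

Finally, choose a chord in a neutral loop. If one side of it is a single block, use (4.2) or $\Theta(I)=0$. Otherwise both sides contain a sandwich and have Hilbert–Schmidt norm $\prec\sqrt K$. The chord acts between them as a rung, so the normalized loop is $\prec\eta$. ∎

## 5. Bounds at Small Scales

### 5.1. Propagation of the Bounds

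**Theorem 5.1.** *Fix $0<\epsilon<1/2$. There is $c_0>0$ such that the following holds at all times with $K\ge N^\epsilon$. Every sandwich and every normalized loop of fixed weight is $\prec1$. Every rung, and every arch or neutral loop of fixed weight, is $\prec N^{-c_0}$.*

*Proof.* We choose constants in the following order:
$$\nu_0=\frac{20}\epsilon,\quad\Omega_0=2\nu_0+12,\quad r=\max\Big(\frac1\delta,\,M\big(\tfrac\delta2,\Omega_0\big)\Big),\quad c_0=\frac\epsilon{100r},\quad M=M(c_0,\Omega_0).$$
Then we take any sufficiently small $\kappa>0$. Let $T$ be the time at which $K=N^\epsilon$.

Let $\tau$ be the minimum of $T$ and the first time at which, for some spectral parameters, one of the following bounds fails:
$$\|L\|_*\le N^{\kappa|L|},\tag{5.1}$$
$$|\Gamma|\le N^{2\kappa|\Gamma|}K^{\Omega(\Gamma)/2-13/10}.\tag{5.2}$$
Here $L$ ranges over loops of weight at most $3/\kappa$. The diagram $\Gamma$ ranges over closed diagrams of weight at most $3/\kappa$ and deficit at most $13/5$, with at least $2r$ chords.

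There are finitely many shapes of such loops and diagrams. Each is bounded by $N^C$ and is $N^C$-Lipschitz in the parameters $\zeta$. So estimates with overwhelming probability become uniform in $\zeta$ by a net. By Theorem 4.1 and Lemma 3.1, with overwhelming probability both bounds hold at time zero with a polynomial margin. We restrict to this event, and improve both bounds by a power of $N$ up to time $\tau$.

*Step 1: consequences of (5.1) and (5.2).* By Hölder's inequality and (F1), before time $\tau$ all diagrams of weight at most $3/\kappa$ satisfy
$$\|\Gamma\|_*\le CN^{\kappa|\Gamma|}.\tag{5.3}$$
If $\Gamma$ is also closed and has at least $2r$ chords, then, whatever its deficit,
$$|\Gamma|\le CN^{2\kappa|\Gamma|}\min\big(1,K^{\Omega(\Gamma)/2-13/10}\big).\tag{5.4}$$

We verify hypothesis (b) of Lemma 3.1, using factors $P^{1/2}$ in place of $J$.

* For a rung $\mathsf T$, the quantity $\operatorname{Tr}(\mathsf T\mathsf T^*)^r$ is a sum of products of two raw loops joined by $2r$ chords. Each loop has deficit $4/5$. So (5.4) bounds it by $CK^{-1/10}N^{32\kappa r}$.
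* For an arch $\Sigma$ of weight $v$, apply Wick reduction to $\mathbb E_{\rm probes}\operatorname{Tr}(\Sigma\Sigma^*)^r$. This gives terms $K^{1-\nu}\Gamma$ with at least $2r$ chords and $\Omega(\Gamma)\le\nu$. Their sum is at most $CK^{-3/10}N^{4\kappa r(v+7)}$.
* For a neutral loop $L$, apply (5.4) to the diagram $|L|^{2r}$, formed from $r$ copies of $L$ and $r$ copies of its conjugate.

Taking $2r$-th roots proves (b).

Next, (5.1) gives $|\operatorname{tr}R|\le K^{-3/5}N^\kappa$. Together with the bound on arches, this yields
$$\eta\,\|P(z)^{1/2}\Phi(P(z'))P(z)^{1/2}\|\le C.$$
By (F2), sandwiches of either kind satisfy $\|\tilde Y\|_*\le(\log N)^C$. Every loop of fixed weight is therefore at most $N(\log N)^C$.

It follows that (5.1), (5.3) and (5.4) extend to weights up to $20/\kappa$, since $N^{\kappa\cdot\mathrm{weight}}>N^3$ in the added range. In particular, Lemma 3.1 applies up to time $\tau$.

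*Step 2: the expansion.* Fix a large $p$, and let $\mathcal N_t(\Gamma)$ be the $L^p$ norm of $\sup_{s\le t\wedge\tau}\|\Gamma_s\|_*$. In (2.5), the integrating factor $(\eta_t/\eta_s)^e$ is monotone in $s$ and at most one. Duhamel's formula and the Burkholder–Davis–Gundy inequality give
$$\mathcal N_t(\Gamma)\le\mathcal N_0(\Gamma)+C\log N\sum_{\rm moves}K_t^{-\nu}\,\mathcal N_t(\Gamma').\tag{5.5}$$
The sum includes the moves that add a free probe.

Start from a closed diagram $\Gamma$ of weight at most $6/\kappa$ and deficit at most $13/5$, and iterate (5.5). Stop a branch as soon as one of the following happens:

* (i) its total gain reaches $\nu_0$;
* (ii) it has added $M$ chords;
* (iii) it has added $M$ free probes.

A branch has at most $2M+\nu_0/\delta+1$ moves other than splits of gain zero. By Lemma 2.5(3), the number of those splits is bounded in terms of the number of probes and merges. So the tree is finite. Every diagram in it has weight at most $|\Gamma|+M_1$, where $M_1$ does not depend on $\kappa$. By (2.4), every deficit is at most $\Omega_0/2$.

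Leaves of type (i) contribute $\prec N^{-10}$ by (5.3). Leaves of type (ii) do so by Lemma 3.1. The initial terms $\mathcal N_0$ are $\prec1$ by Theorem 4.1. If $\Gamma$ has at least $2r$ chords, they are $\prec N^{-10}$, by Lemma 3.1 and the choice of $r$.

Consider a leaf $\Gamma'$ of type (iii). To compute $\|\Gamma'\|_*^2$, join each free probe to its mirror image in $\overline{\Gamma'}$. Write each such pair as a chord plus a pair of $Z$'s. The term in which all pairs are chords is at most $N^{-10}$, by Lemma 3.1. In every other term, first contract one pair of $Z$'s. This merges a loop $L$ with its mirror image into a loop $\hat L$, with gain
$$\nu_1=2-2\omega(L)+\omega(\hat L)\ge\tfrac25.\tag{5.6}$$
Then contract the remaining pairs.

*Step 3: improving (5.1).* For a loop $L_0$ as in (5.1), Wick reduction writes $\|L_0\|_*^2$ as a bounded combination of terms $K^{-\nu}\Gamma$, with $\nu\ge0$ and $|\Gamma|\le2|L_0|$. If $\nu>0$, then $\nu\ge\delta$, and we use (5.3). If $\nu=0$, then $\Omega(\Gamma)\le8/5$, and we use Step 2 with (5.3) and (5.6). Up to time $\tau$, this gives
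$$\|L_0\|_*^2\prec1+N^{2\kappa|L_0|}\big(N^{-\epsilon\delta}+N^{-\epsilon/5+\kappa M_1}\big).$$
Since $|L_0|\ge1$ and $\kappa$ is small, this improves (5.1) by a power of $N$.

*Step 4: improving (5.2).* Only leaves $\Gamma'$ of type (iii) remain. Let $\nu$ be the total gain of the branch, and let $L$, $\hat L$, $\nu_1$ be as in (5.6). We claim that
$$\nu+\tfrac12\nu_1\ge\tfrac25.\tag{5.7}$$

Let $\omega'$ and $\Omega'$ denote deficits computed without counting free probes as simple. At the root, $\Omega'=\Omega$. Summing both versions of (2.4) along the branch, and using Lemma 2.5(1), gives
$$\nu\ge\Omega(\Gamma')-\Omega'(\Gamma')\ge\omega(L)-\omega'(L).$$
Hence $\nu+\frac12\nu_1\ge1-\omega'(L)+\frac12\omega(\hat L)$. This proves (5.7) if $\omega'(L)\le3/5$. Otherwise $L$ has more than $3/(5\delta)$ chord ends whose partners lie on other loops. These ends and their mirror images remain simple in $\hat L$. So $\omega(\hat L)=4/5$, and (5.7) follows again.

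Write $\Omega=\Omega(\Gamma)$. By (2.4), the doubled diagram has deficit at most $2(\Omega+\nu)+\nu_1-2$ after the first merge. Later contractions increase the deficit by no more than their gain. The right side of (5.4) is nondecreasing in time, so we may evaluate it at $K_t$. Apart from the negligible all-chord term, the leaf therefore contributes
$$\begin{aligned}&\prec N^{2\kappa(|\Gamma|+M_1)}\,K_t^{-\nu}\Big(K_t^{-\nu_1}\,K_t^{\Omega+\nu+\nu_1/2-1-13/10}\Big)^{1/2}\\&\le N^{2\kappa(|\Gamma|+M_1)}\,K_t^{\Omega/2-13/10-1/20},\end{aligned}$$
by (5.7). For $\kappa<\epsilon/(80M_1)$, this improves (5.2) by a power of $N$.

Apply these estimates at times $t$ for which $K_t$ runs through dyadic values, and use Markov's inequality and a net. By continuity, $\tau=T$ with overwhelming probability. Since $\kappa$ is arbitrarily small and $c_0$ does not depend on it, Step 1 gives the theorem. ∎

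*Proof of Theorem 1.4.* The loop $\eta\operatorname{Tr}R(z)$ is pure, so Theorem 5.1 gives $\operatorname{tr}R(z)\prec K^{-3/5}$. Choose $t$ with $|z|=e^{-\eta/2}$ and use stationarity. If $|z|<e^{-\eta_0/2}$, use (4.4) instead. ∎

### 5.2. A Bound with an Exponent Independent of the Scale

The exponent $c_0$ depends on $\epsilon$. In expectation we can recover the initial exponent $\delta$.

**Corollary 5.2.** *Fix $0<\epsilon<1/2$. At the time when $K=N^\epsilon$, let*
$$\mathsf T=\eta\,\mathbb E^\circ\big[P^{1/2}YP^{1/2}\otimes P^{1/2}YP^{1/2}\big],\qquad P=P(z).$$
*Then $\mathbb E\|\mathsf T\|_2^2\prec K^2N^{-\delta}$.*

*Proof.* The quantity $K^{-2}\|\mathsf T\|_2^2$ is a bounded combination of closed diagrams with two chords. Take expectations in (2.5), which removes the martingale. Iterate Duhamel's formula with stopping rules (i) and (ii).

By Theorem 5.1 and Lemma 3.1, the leaves contribute $\prec N^{-10}$. Every initial term still has a chord, so it contains a neutral loop or a loop of positive deficit. By Theorem 4.1 it is $\prec N^{-\delta}$. ∎

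## 6. Convergence to the Sine Process

We use the case $\beta=2$ of [BH, Theorem 1.5].

**Theorem 6.1 (Bourgade–Huang).** *Let $\mu$ be a random counting measure with $\int(1+x^2)^{-1}d\mu<\infty$, and let $b$ be a real random variable. Put*
$$s(w)=b+\int\Big(\frac1{x-w}-\frac x{1+x^2}\Big)d\mu(x).$$
*Suppose that $s$ has finite moments, locally uniformly on $\mathbb C\setminus\mathbb R$. Suppose that for all $p\ge0$ and all nonreal $w,w_1,\dots,w_p$,*
$$\mathbb E\bigg[(1+s(w)^2)\prod_js(w_j)+\sum_j\partial_{w_j}\frac{s(w)-s(w_j)}{w-w_j}\prod_{i\ne j}s(w_i)\bigg]=0.\tag{6.1}$$
*Then $\mu$ is the sine process of intensity $1/\pi$.*

### 6.1. The Loop Equations

For $w$ in a compact subset of $\mathbb C\setminus\mathbb R$, put $u=e^{2iw/N}$ and
$$F(w)=\frac{I+uW}{I-uW},\qquad s_N(w)=i\operatorname{tr}F(w)=\frac1N\sum_j\cot\frac{x_j-w}N,\qquad x_j=-\frac{N\theta_j}2.$$
The function $s_N$ maps the upper half-plane to itself. Its representing measure counts the points $x_j$, extended periodically. Theorem 1.4, for arbitrarily small $\epsilon$, and (2.3) give
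$$\operatorname{tr}|I-uW|^{-1}\prec1,\qquad s_N(w)\prec1.\tag{6.2}$$

**Lemma 6.2.** *For either kind of probe, $\operatorname{Tr}(YF(w))\prec\sqrt N$. Moreover, for some $c>0$, the variables*
$$\operatorname{tr}\big(F(w)\Theta(F(w))\big)\qquad\text{and}\qquad N^{-1}\mathbb E^\circ\big[\operatorname{Tr}(YF(w))\operatorname{Tr}(YF(w'))\big]$$
*are $O(N^{-c})$ in $L^{3/2}$, locally uniformly in $w,w'$.*

*Proof.* By stationarity we may work at the time when $K=N^\epsilon$. Take $z=e^{-\eta/2}$, so that $|u-z|\le C\eta$. Two resolvent expansions give
$$F=f+h,\qquad h=\frac{2(u-z)^2W^2}{(I-zW)^2(I-uW)},$$
where $f$ is a bounded combination of the blocks $I$, $R(z)$ and $\eta R(z)^2$. Write $h=P^{1/2}h_0P^{1/2}$. Then $|h_0|\le C\eta|I-uW|^{-1}$, so $\|h_0\|_1\prec K$ by (6.2). Theorem 5.1 gives
$$\operatorname{Tr}(Yf)\prec\eta^{-1/2}K^{2/5}=\sqrt N\,K^{-1/10},\qquad\operatorname{Tr}(Yh)\prec\sqrt{NK}.\tag{6.3}$$
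Since $\epsilon$ is arbitrary, the first assertion follows.

Now fix $\epsilon=\delta/8$. The term $\operatorname{tr}(f\Theta(f))$ is a combination of neutral loops and of $K^{-3/5}$ times pure loops, so it is $\prec N^{-c_0}$. The bound on arches gives
$$\operatorname{tr}(h\Theta(f))=\operatorname{tr}(f\Theta(h))\prec N^{-c_0}.$$
Write $F(w')=f'+h'$ in the same way. The Cauchy–Schwarz inequality gives
$$\begin{aligned}|\operatorname{tr}(h\Theta(h))|&\le K^{-1}\|h_0\|_2^2\,\|\mathsf T\|_2,\\ N^{-1}\big|\mathbb E^\circ\operatorname{Tr}(Yh)\operatorname{Tr}(Yh')\big|&\le K^{-1}\|h_0\|_2\|h_0'\|_2\,\|\mathsf T\|_2.\end{aligned}$$
By Corollary 5.2 and Hölder's inequality, both have $L^{3/2}$ norm $\prec K^2N^{-\delta/2}=N^{-\delta/4}$.

Finally, expand $h=F(w)-f$ and $h'=F(w')-f'$ in the second expression. By (6.3) and the first assertion, it differs from the expression in the lemma by $\prec K^{-1/10}$. ∎

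Let $\partial_Y$ denote differentiation along $W\mapsto e^{itY}W$. Then
$$\partial_YF=\tfrac i2(F+I)Y(F-I),\qquad\partial_Ys_N(w)=\tfrac i2\,\partial_w\operatorname{Tr}(YF(w)).$$
By invariance of Haar measure, $\partial_{X_l}\big[\operatorname{tr}(X_lF(w))\prod_js_N(w_j)\big]$ has mean zero. Summing over $l$ gives the exact identity
$$\mathbb E\Big[A(w)\prod_js_N(w_j)+\sum_j\partial_{w_j}B(w,w_j)\prod_{i\ne j}s_N(w_i)\Big]=0,\tag{6.4}$$
where
$$A=\mathbb E_X\operatorname{tr}\big(X(F+I)X(F-I)\big),\qquad B(w,w')=\frac1N\mathbb E_X\operatorname{Tr}(XF(w))\operatorname{Tr}(XF(w')).$$

If $X$ is replaced by $Z$, these become
$$A_0=-1-s_N(w)^2,\qquad B_0=\frac1N-\frac{s_N(w)-s_N(w')}{N\tan((w-w')/N)}.$$
The differences $A-A_0$ and $B-B_0$ are the two variables of Lemma 6.2. By Cauchy's formula and (6.2), identity (6.4) therefore holds for $A_0,B_0$ with error $o(1)$.

### 6.2. Proof of Theorem 1.2

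Fix $y\ge1$ and $p\ge2$. Take $w=iy$, with $p-2$ of the other arguments equal to $iy$ and $p$ equal to $-iy$. We have
$$\partial_{w'}B_0=-\frac1{N^3}\sum_j\cot\frac{x_j-w}N\,\csc^2\frac{x_j-w'}N.$$
At these arguments, its modulus is at most $C\operatorname{Im}s_N(iy)$. The approximate identity gives
$$\mathbb E|s_N(iy)|^{2p}\le Cp\,\mathbb E|s_N(iy)|^{2p-2}+o(1).$$
By Hölder's inequality,
$$\limsup_{n\to\infty}\mathbb E|s_N(iy)|^{2p}\le(Cp)^p,\qquad\text{uniformly in }y\ge1.\tag{6.5}$$

An analytic self-map of the upper half-plane satisfies $|s(w)|\le C_w|s(i)|$, locally uniformly in $w$. So the $s_N$ are tight for locally uniform convergence, and all their moments are uniformly integrable.

Along a convergent subsequence, the representing measures converge vaguely to a counting measure. By (6.5), the Nevanlinna representation of the limit has no linear term. The limit satisfies (6.1), so Theorem 6.1 identifies its measure as the sine process. Rescaling and reflecting gives the convergence of $\Xi_\pi$.

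The number of points in a fixed interval is at most $C\operatorname{Im}s_N(i)$. Hence the correlation measures converge as well. ∎

### 6.3. Proof of Theorem 1.3

Let $s'$ and $F'$ be the corresponding functions for a representation of lower degree, with matrix size $N'=O(N/n)$. Include factors $s'(w')$ in the product that is differentiated to obtain (6.4). Each new term contains
$$\frac1N\,\partial_{w'}\,\mathbb E_X\operatorname{Tr}(XF(w))\operatorname{Tr}(X'F'(w')),$$
up to a bounded constant. Here $X'$ is built from the same matrices $y_a$ as $X$. By Lemma 6.2 and the Cauchy–Schwarz inequality, this is $\prec\sqrt{N'/N}$, so the new terms vanish in the limit.

In a joint subsequential limit, (6.1) therefore holds after the integrand is multiplied by any polynomial in values of the functions of lower degree. By (6.5), these values have exponential moments. So such polynomials are dense in $L^2$ of the $\sigma$-field they generate. Consequently (6.1) holds conditionally on each event of positive probability in that $\sigma$-field. By Theorem 6.1, the conditional law is always that of the sine process, which proves independence. ∎

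## 7. Future Work

Our results concern a matrix model, and we make no claim about the zeros of arithmetic $L$-functions. The limit is one of large rank with fixed partitions. Fixed rank with growing highest weight, as in [GJS], is not covered.

We treat only polynomial representations of unitary groups. In the adjoint representation, $g$ is a fixed vector of $\pi(g)$, and the norm bound of Lemma 4.2 fails. This is the case needed to convolve a family with its dual. For orthogonal and symplectic groups, one would like to find the statistics at the central point and compare them with the product rule of [DM].

We expect Theorem 1.3 to hold for any two inequivalent representations. That would show that the convolution of a family with itself, which splits into its symmetric and exterior squares, gives two independent sine processes. Theorem 1.2 identifies each of the two, but we do not prove their independence.

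## 8. Appendix: Interpolation in $1/n$

The following is a form of the polynomial method of [CGTV].

**Lemma 8.1.** *Let $\varphi$ be a rational function whose finite poles are integers of modulus at most $D$, each of order at most $D$. Let $a,b$ be integers with $0\le a\le D$ and $a+b\ge0$, and let $n_0\ge64D^4$ be an integer. Suppose that $|\varphi(n)|\le Bn^a$ for all integers $n\ge n_0$, and that $\varphi(n)=O(n^{-b})$ as $n\to\infty$. Then*
$$|\varphi(n)|\le4B\,n_0^{2(a+b)}\,n^{-b}\qquad(n\ge n_0).$$

*Proof.* The function
$$p(x)=x^a\varphi(1/x)\prod_{j=1}^D(1-j^2x^2)^D$$
is a polynomial of degree at most $4D^2$. It vanishes to order at least $a+b$ at zero. On $[0,1/n_0]$, the product lies between $1/2$ and $1$.

Every point of this interval is within $1/(2n_0^2)$ of a point $1/n$, where $|p|\le B$. Markov's inequality for polynomials gives $\sup|p'|\le32D^4n_0\sup|p|$ on the interval. Hence $\sup|p|\le2B$. Applying Markov's inequality $a+b$ times, and then Taylor's formula, gives $|p(x)|\le2B(n_0^2x)^{a+b}$. Now put $x=1/n$. ∎

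## References

[BB] K. Blackwell, N. Borade, C. Devlin VI, N. Luntzlara, R. Ma, S. J. Miller, M. Wang and W. Xu, *Distribution of eigenvalues of random real symmetric block matrices*, arXiv:1908.03834.

[BC] C. Bordenave and B. Collins, *Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations*, Invent. Math. 237 (2024).

[BF] P. Bourgade and H. Falconet, *Liouville quantum gravity from random matrix dynamics*, arXiv:2206.03029.

[BH] P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617.

[CEH] G. Cipolloni, L. Erdős and J. Henheik, *Eigenstate thermalisation at the edge for Wigner matrices*, arXiv:2309.05488.

[CGTV] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026.

[CL] Z. Che and B. Landon, *Local spectral statistics of the addition of random matrices*, arXiv:1701.00513.

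[CS] B. Collins and P. Śniady, *Integration with respect to the Haar measure on unitary, orthogonal and symplectic group*, Comm. Math. Phys. 264 (2006).

[DM] E. Dueñez and S. J. Miller, *The effect of convolving families of $L$-functions on the underlying group symmetries*, Proc. London Math. Soc. 99 (2009).

[GHW] A. Guionnet, J. Huang and X. Wang, *Bulk universality for polynomials of Wigner matrices*, arXiv:2612.10014.

[GJS] A. Gamburd, D. Jakobson and P. Sarnak, *Spectra of elements in the group ring of $SU(2)$*, J. Eur. Math. Soc. 1 (1999).

[Ha] U. Haagerup, *An example of a non nuclear $C^*$-algebra, which has the metric approximation property*, Invent. Math. 50 (1979).

[HHW] Y. He, J. Huang and X. Wang, *Bulk universality of random regular graphs*, arXiv:2610.08127.

[KS] T. Kottos and U. Smilansky, *Quantum chaos on graphs*, Phys. Rev. Lett. 79 (1997).

[LT] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

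[MdS] M. Magee and M. de la Salle, *Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations*, arXiv:2409.03626.

[MM] E. Meckes and M. Meckes, *Spectral measures of powers of random matrices*, Electron. Commun. Probab. 18 (2013).

[Mo] S. J. Miller and R. Morrison, *Modeling convolutions of $L$-functions*, arXiv:1011.0229.

[MSS] J. Mingo, P. Śniady and R. Speicher, *Second order freeness and fluctuations of random matrices II: unitary random matrices*, Adv. Math. 209 (2007).

[OA] OpenAI, *GOE bulk universality for fixed-degree random regular graphs*, preprint (2026), github.com/openai/math.

[Ra] F. Rădulescu, *Combinatorial aspects of Connes's embedding conjecture and asymptotic distribution of traces of products of unitaries*, in Operator Theory 20, Theta, 2006.

[RS] Z. Rudnick and P. Sarnak, *Zeros of principal $L$-functions and random matrix theory*, Duke Math. J. 81 (1996).

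[SW] P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. 24 (2019).

[Ta] G. Tanner, *Unitary-stochastic matrix ensembles and spectral statistics*, J. Phys. A 34 (2001).

[Tr] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015).

[TSKZZ] T. Tkocz, M. Smaczyński, M. Kuś, O. Zeitouni and K. Życzkowski, *Tensor products of random unitary matrices*, Random Matrices Theory Appl. 1 (2012).

[YY] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718.
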